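# Half-Space Methods for Pseudomonotone Equilibrium Problems: Weak Convergence without Programs over the Feasible Set, and a Nearly Optimal Number of Cuts in the Smooth Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Popov subgradient extragradient method of Rehman et al. converges weakly for pseudomonotone Lipschitz-type equilibrium problems in Hilbert space, but each iteration solves a convex program over the feasible set $K$. We replace this program by calls to an oracle that returns a separating half-space and a nearby feasible point. A nonsmooth convex constraint that is Lipschitz on bounded sets and has a known Slater point provides such an oracle. Our first method minimizes over at most two half-spaces at a time. It converges weakly under the hypotheses of Rehman et al., and their theorem is a special case of ours. If the subgradients of the bifunction are bounded on bounded sets, it reaches residual $\varepsilon$ in $O(\varepsilon^{-4})$ oracle calls. Our second method also converges weakly and needs only $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ calls. It requires a Lipschitz diagonal gradient, a set $K$ with nonempty interior, and known Lipschitz and oracle constants. For deterministic methods in infinite dimension, this order is optimal up to the logarithm. If pseudomonotonicity is weakened to the Minty condition, $\Omega(\varepsilon^{-4})$ calls are necessary. Without a constraint qualification, no deterministic first-order method converges on all instances.

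**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; nonsmooth constraint; variational inequality; oracle complexity

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] asks for a point $p$ of a closed convex set $K$ such that $f(p,q)\ge0$ for all $q\in K$. Variational inequalities, convex programs and Nash–Cournot games all take this form.

Methods for pseudomonotone problems have developed by reducing the work done in one iteration. The extragradient method [2] uses two functions $f(v,\cdot)$ and solves two programs over $K$. Popov's idea [3,4] saves one of the functions. The subgradient extragradient idea of Censor, Gibali and Reich [5] moves one of the programs to a half-space. The two savings were combined in [6,7]. Rehman, Kumam, Shutaywi, Alreshidi and Kumam [8, Theorem 1] added inertia and proved weak convergence. Their method still solves one program over $K$ per iteration, as do later inertial variants such as [9].

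Censor, Gibali and Reich [10] asked whether the remaining projection can also be replaced by a projection onto a half-space. He and Wu [11] did this for monotone operators and a smooth constraint satisfying a boundary condition. Relaxed projection methods [12,13] accept nonsmooth constraints, but use monotonicity and vanishing steps. In finite dimension, generalized monotone problems can be treated without exact projections by combined relaxation [14] or by feasible inexact projections [15]. The recent rates for functional constraints in [16,17] concern monotone operators. With exact projections, pseudomonotone variational inequalities are solved to residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [18]. We know of no comparable bound when only cuts of a nonsmooth constraint are available.

We prove three results.

1. The conclusion of [8, Theorem 1] holds with no program over $K$, provided $K$ has a cut oracle in the sense of Definition 2 (Theorem 1). The proof uses pseudomonotonicity only through the Minty inequality $f(v,p)\le0$. For subgradients that are bounded on bounded sets, it gives the bound $O(\varepsilon^{-4})$ on the number of cuts.
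2. If the diagonal gradient is Lipschitz, $K$ has interior points and the constants are known, then $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ cuts and gradient evaluations suffice (Theorem 2). Up to the logarithm, this is the order known for exact projections.
3. For deterministic methods in infinite dimension, the exponent $2$ is optimal under pseudomonotonicity and the exponent $4$ is optimal under the Minty condition (Theorem 3). Hence no argument based on the Minty inequality alone can prove Theorem 2.

The main new tool is Lemma 7. Tikhonov regularization can destroy pseudomonotonicity [19]. We show that on a ball of radius proportional to $\|F\|/L$, where $L$ is the Lipschitz constant of the operator $F$, it yields strong pseudomonotonicity for every value of the regularization parameter.

Several ingredients are borrowed. Cut aggregation comes from bundle methods [20]. Lemma 7 starts from the first-order condition of Karamardian, Schaible and Crouzeix [21]. Doubling the regularization in stages is an idea of Allen-Zhu [22], used for nonsmooth convex functions in [23]. Adding a normal vector to a gradient taken at a nearby feasible point is familiar from projection-free online learning [24]. The lower bound of order $\varepsilon^{-2}$ is the classical one of Nemirovski and Yudin [25].

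Section 2 collects definitions and known facts. Sections 3 and 4 treat the two methods, and Section 5 specializes them to variational inequalities. Section 6 gives the worst-case examples.

## 2. Background

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfy $f(v,v)=0$ on $K$. We write $S$ for the solution set, $P_K$ for the metric projection, $B(x,R)$ for a closed ball, and $\partial_2f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$. The whole space counts as a half-space.

**Definition 1.** The bifunction $f$ is *pseudomonotone* on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in K$. An operator $F$ is pseudomonotone if $\langle F(u),v-u\rangle$ is. The equilibrium problem for this last bifunction is denoted by $VI(F,K)$.

**Definition 2.** A *cut oracle* assigns to each $y\in\mathbb E$ a point $\pi(y)\in K$ and a closed half-space $C(y)\supset K$ such that, on each bounded set,
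$$\|y-\pi(y)\|\le\kappa\,\operatorname{dist}(y,C(y))\tag{1}$$
for some $\kappa\ge1$. It is a *$\kappa$-oracle* if one $\kappa$ works for all $y$.

Every $K$ has a $1$-oracle, given by $P_K(y)$ and the associated supporting half-space. The next oracle needs no projection.

**Lemma 1.** *Let $K=\{c\le0\}$, where $c:\mathbb E\to\mathbb R$ is convex and Lipschitz on bounded sets, and let $c(s)<0$. If $c(y)\le0$, put $\pi(y)=y$ and $C(y)=\mathbb E$. Otherwise take $\xi\in\partial c(y)$ and put*
$$\pi(y)=\frac{|c(s)|\,y+c(y)\,s}{|c(s)|+c(y)},\qquad C(y)=\{z:c(y)+\langle\xi,z-y\rangle\le0\}.$$
*This is a cut oracle. If $c$ is $M$-Lipschitz and $K\subset B(s,D_0)$, it is a $\kappa$-oracle with $\kappa=MD_0/|c(s)|$.*

**Proof.** Convexity gives $\pi(y)\in K\subset C(y)$. If $c(y)>0$, then $\xi\ne0$ and
$$\|y-\pi(y)\|=\frac{c(y)}{|c(s)|}\|\pi(y)-s\|=\frac{\|\xi\|\,\|\pi(y)-s\|}{|c(s)|}\operatorname{dist}(y,C(y)).$$
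Both claims follow, since $\|\pi(y)-s\|\le\|y-s\|$ and $\pi(y)\in K$. □

For $v\in K$ and $\lambda>0$, define the *residual*
$$r_\lambda(v)=\|v-\hat v\|,\qquad \hat v=\arg\min_{y\in K}\{\lambda f(v,y)+\tfrac12\|y-v\|^2\}.$$
It vanishes exactly on $S$ when $f(v,\cdot)$ is continuous and convex. For $VI(F,K)$ we have $\hat v=P_K(v-\lambda F(v))$, and the projection inequality gives
$$\langle F(v),v-q\rangle\le\big(\|F(v)\|+\lambda^{-1}\|v-q\|\big)\,\|v-P_K(v-\lambda F(v))\|,\qquad q\in K.\tag{2}$$

We use three known results.

**Lemma 2** ([26]). *Let $\phi_n,\epsilon_n\ge0$, $\sum\epsilon_n<\infty$ and $0\le\vartheta_n\le\vartheta<1$. If $\phi_{n+1}\le\phi_n+\vartheta_n(\phi_n-\phi_{n-1})+\epsilon_n$ for all $n$, then $\{\phi_n\}$ converges.*

**Lemma 3** ([27]). *Let $S\neq\emptyset$. If $\|u_n-p\|$ converges for each $p\in S$ and all weak sequential cluster points of $\{u_n\}$ lie in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

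**Lemma 4** ([28]). *If $Q\subset\mathbb E$ is nonempty, bounded, closed and convex, and $T:Q\to\mathbb E$ is continuous and pseudomonotone, then $VI(T,Q)$ has a solution.*

## 3. Inertial Popov Half-Space Algorithm for Pseudomonotone EP

The first method keeps one aggregated half-space and refines it by cuts. Each program is posed over at most two half-spaces, and each outer iteration uses one new function $f(v_n,\cdot)$.

**Algorithm 1**

*Initialization:* Choose $u_0,u_1,v_0\in\mathbb E$, a step $\lambda>0$, inertial factors $\vartheta_n\ge0$ and tolerances $\eta_n>0$. Put $H_0=\mathbb E$ and $n=1$.

*Step 1:* Put $Q=H_{n-1}$ and
$$w_n=u_n+\vartheta_n(u_n-u_{n-1}),\qquad \varphi_n(y)=\lambda f(v_{n-1},y)+\tfrac12\|y-w_n\|^2.$$

*Step 2:* Compute $y=\arg\min_Q\varphi_n$ and $g\in\partial\varphi_n(y)$ such that
$$H:=\{z:\langle g,z-y\rangle\ge0\}\supset Q.$$
Call the oracle at $y$. If $\varphi_n(\pi(y))-\varphi_n(y)>\eta_n$, put $Q=H\cap C(y)$ and repeat Step 2. Otherwise put $v_n=\pi(y)$ and $H_n=H$.

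*Step 3:* Compute
$$u_{n+1}=\arg\min_{y\in H_n}\{\lambda f(v_n,y)+\tfrac12\|y-w_n\|^2\}.$$
Increase $n$ by one and return to Step 1.

The analysis allows any closed convex $Q\supset K$ in Step 1.

**Assumption 1.** The set $S$ is nonempty, and:

- **(A1)** $f$ is pseudomonotone on $K$.
- **(A2)** There are $L_1,L_2>0$ such that $f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2$ on $\mathbb E$.
- **(A3)** $f(\cdot,q)$ is sequentially weakly upper semicontinuous on $K$ for each $q\in K$.
- **(A4)** $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$ for each $u$.

These are the hypotheses of [8]. In this section (A1) is used only through its consequence, the *Minty condition*:

- **(M)** $f(v,p)\le0$ for all $v\in K$ and $p\in S$.

By (A4), $f(u,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. The vector $g$ in Step 2 therefore exists by the optimality condition. By induction, every $Q$ and $H$ contains $K$. Strong convexity gives, at each pass through Step 2,
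$$\varphi_n(z)\ge\varphi_n(y)+\tfrac12\|z-y\|^2,\qquad z\in H.\tag{3}$$

**Lemma 5.** *Under (A4), Step 2 is repeated finitely often. Suppose (1) holds with constant $\kappa$ at the trial points $y$, and $\varphi_n$ is $\Lambda$-Lipschitz on a set containing all $y$ and $\pi(y)$. Then there are at most $8\Lambda^2\kappa^2/\eta_n$ repetitions.*

**Proof.** Let $y_0,y_1,\dots$ be the trial points. Put $\bar y=\arg\min_K\varphi_n$ and $\Delta_j=\varphi_n(\bar y)-\varphi_n(y_j)$. By (3) and $y_{j+1}\in H\cap C(y_j)$,
$$\Delta_j\ge\tfrac12\|\bar y-y_j\|^2,\qquad \Delta_j-\Delta_{j+1}\ge\tfrac12\operatorname{dist}(y_j,C(y_j))^2.\tag{4}$$

Suppose the loop is infinite. Then $\{y_j\}$ is bounded, and $y_j-\pi(y_j)\to0$ by (1) and (4). Its weak cluster points thus lie in $K$, and weak lower semicontinuity of $\varphi_n$ gives $\Delta_j\to0$. So $y_j$ and $\pi(y_j)$ both converge in norm to $\bar y$. By continuity the test is eventually passed, a contradiction.

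At a failed test,
$$\max\{\Delta_j,\eta_n\}\le\varphi_n(\pi(y_j))-\varphi_n(y_j)\le\Lambda\kappa\operatorname{dist}(y_j,C(y_j)).$$
Hence $\Delta_j-\Delta_{j+1}\ge(\Delta_j+\eta_n)^2/(8\Lambda^2\kappa^2)$. The number $1/(\Delta_j+\eta_n)\in(0,1/\eta_n]$ therefore increases by at least $1/(8\Lambda^2\kappa^2)$ at each repetition. □

Write
$$a_n=\|v_n-w_n\|,\quad b_n=\|u_{n+1}-v_n\|,\quad d_n=\|v_n-v_{n-1}\|,\quad m_n=\|u_n-u_{n-1}\|.$$

**Lemma 6.** *Assume (A2) and (A4). Let $\sigma>0$ satisfy $\beta:=1-2\lambda L_2-\sigma>0$, and put $E_n=2\lambda L_1d_n^2+2\eta_n/\sigma$. Then, for $q\in K$,*
$$\|u_{n+1}-q\|^2\le\|w_n-q\|^2+2\lambda f(v_n,q)-\beta(a_n^2+b_n^2)+E_n,\tag{5}$$
$$r_\lambda(v_n)^2\le4a_n^2+2E_n.\tag{6}$$

**Proof.** Let $y$ be the accepted trial point. By (3), $\|v_n-y\|^2\le2\eta_n$. Insert
$$\|z-y\|^2\ge(1-\sigma)\|z-v_n\|^2-(\sigma^{-1}-1)\|v_n-y\|^2$$
and $\varphi_n(y)\ge\varphi_n(v_n)-\eta_n$ into (3). For $z\in H_n$ this gives
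$$2\varphi_n(z)\ge2\varphi_n(v_n)+(1-\sigma)\|z-v_n\|^2-2\eta_n/\sigma.$$
Applying (A2) to $(v_{n-1},v_n,z)$, we obtain
$$2\lambda f(v_n,z)+\|z-w_n\|^2\ge a_n^2+\beta\|z-v_n\|^2-E_n,\qquad z\in H_n.\tag{7}$$
Strong convexity in Step 3 yields
$$2\lambda f(v_n,q)+\|q-w_n\|^2\ge2\lambda f(v_n,u_{n+1})+\|u_{n+1}-w_n\|^2+\|q-u_{n+1}\|^2.$$
Together with (7) at $z=u_{n+1}$, this proves (5).

Let $r=r_\lambda(v_n)$. Strong convexity and $f(v_n,v_n)=0$ give $\lambda f(v_n,\hat v_n)\le-r^2$. Then (7) at $z=\hat v_n$ gives $-2r^2+(r+a_n)^2\ge a_n^2-E_n$. Thus $r^2\le2a_nr+E_n$, and (6) follows. □

**Theorem 1.** *Let Assumption 1 hold, possibly with (M) in place of (A1), and let $K$ be given by a cut oracle. Let $\{\vartheta_n\}$ be nondecreasing with $0\le\vartheta_n\le\vartheta<\sqrt5-2$, and let*
$$0<\lambda<\frac{\frac12-2\vartheta-\frac12\vartheta^2}{2L_1+L_2(1-\vartheta)^2}.\tag{8}$$

*(i) If $\sum\eta_n<\infty$, then $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ converge weakly to the same point of $S$, and $\sum r_\lambda(v_n)^2<\infty$.*

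*(ii) Suppose that $v_0\in K$ and that $\partial_2f$ is bounded on bounded subsets of $K\times\mathbb E$. Then $N$ iterations with $\eta_n=1/N$ use $O(N^2)$ oracle calls and give $\min_{n\le N}r_\lambda(v_n)=O(N^{-1/2})$.*

**Proof.** Condition (8) is equivalent to
$$\gamma:=\frac{\vartheta(1+\vartheta)+2\lambda L_1}{(1-\vartheta)^2}<\frac12-\lambda L_2.$$
Choose $\sigma>0$ so small that $\beta/2>\gamma$. Fix $p\in S$ and put $\phi_n=\|u_n-p\|^2$. We have
$$\|w_n-p\|^2=\phi_n+\vartheta_n(\phi_n-\phi_{n-1})+\vartheta_n(1+\vartheta_n)m_n^2.$$
Hence (5) and (M) give
$$\phi_{n+1}\le\phi_n+\vartheta_n(\phi_n-\phi_{n-1})+\vartheta(1+\vartheta)m_n^2-\beta(a_n^2+b_n^2)+E_n.\tag{9}$$

Let $|\cdot|_N$ be the Euclidean norm of the terms with indices $1,\dots,N$. Put $X_N=|a|_N+|b|_N$ and $c_0=m_1+b_0$. The triangle inequality gives
$$m_{n+1}\le a_n+b_n+\vartheta m_n,\qquad d_n\le a_n+\vartheta m_n+b_{n-1}.$$
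By Minkowski's inequality,
$$\max\{|m|_N,|d|_N\}\le\frac{X_N+c_0}{1-\vartheta}.\tag{10}$$
Since $\{\vartheta_n\}$ is nondecreasing, $\sum_{n=1}^N\vartheta_n(\phi_n-\phi_{n-1})\le\vartheta\phi_N$. Summing (9), we get
$$\phi_{N+1}\le\phi_1+\vartheta\phi_N-\frac\beta2X_N^2+\gamma(X_N+c_0)^2+\frac2\sigma\sum_{n=1}^N\eta_n.$$
Put $\Gamma_N=\phi_1+c_0^2+\sum_{n\le N}\eta_n$. As $\beta/2>\gamma$, there are $\delta>0$ and $M_1\ge1$, independent of $N$ and of the tolerances, such that
$$\phi_{N+1}+\delta X_N^2\le\vartheta\phi_N+M_1\Gamma_N.$$
The sequence $\Gamma_N$ is nondecreasing, so induction yields
$$\phi_{N+1}+\delta X_N^2\le\frac{M_1\Gamma_N}{1-\vartheta}.\tag{11}$$

(i) By (10) and (11), the iterates are bounded and $a_n,b_n,d_n,m_n$ are square summable. Thus $\sum E_n<\infty$, and (6) gives the claim on residuals. By (9) and Lemma 2, $\|u_n-p\|$ converges.

Since $u_{n+1}-w_n\to0$, inequality (5) gives $\liminf f(v_n,q)\ge0$ for every $q\in K$. Also $u_n-v_n\to0$ and $w_n-v_n\to0$. By (A3), all weak sequential cluster points lie in $S$, and Lemma 3 applies.

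(ii) Now $\Gamma_n\le\phi_1+c_0^2+1$ for $n\le N$. By (6), (10) and (11), $\sum_{n\le N}r_\lambda(v_n)^2=O(1)$, and all $v_n,w_n$ lie in a ball independent of $N$.

For a trial point $y$ and $g_p\in\partial\varphi_n(p)$, inequality (3) and strong convexity at $p$ give $\|y-p\|\le\|g_p\|$. So the trial points are bounded uniformly in $n$ and $N$, and by (1) so are the points $\pi(y)$. Lemma 5 therefore applies with uniform $\kappa$ and $\Lambda$, and each iteration makes $O(N)$ calls. □

**Remark 1.** Take $Q=K$ in Step 1. Then $y\in K$, so $\pi(y)=y$ and the test is passed at once. The resulting iteration is Algorithm 1 of [8], where the subgradient is the one that ensures $K\subset H_n$, as the proof in [8] requires. The step bound in [8] is (8) with $2L_1$ replaced by $2L_1(1+\vartheta+\vartheta^2+\vartheta^3)$. Thus Theorem 1(i) contains [8, Theorem 1] for every closed convex $K$. We have not tried to optimize (8).

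**Remark 2.** It is not enough to replace $K$ by the latest cut. Take $c(x,h)=|x|-h$ on $\mathbb R^2$ and $F\equiv(0,1)$. For every $\lambda>0$, the map $u\mapsto P_{C(u)}(u-\lambda F)$ exchanges the two infeasible points $(\pm\lambda/2,-\lambda/2)$.

## 4. A Nearly Optimal Algorithm for Smooth Pseudomonotone EP

The second method uses pseudomonotonicity between arbitrary pairs of points.

**Assumption 2.**

- **(B1)** $K$ has nonempty interior and is given by a $\kappa$-oracle.
- **(B2)** $S\ne\emptyset$, and (A1) and (A4) hold.
- **(B3)** $\partial_2f(v,v)=\{F(v)\}$ for $v\in K$, and the *diagonal gradient* $F$ is $L$-Lipschitz on $K$, with $L>0$.

Since $f(u,v)\ge\langle F(u),v-u\rangle$ on $K$, the operator $F$ is pseudomonotone. By the optimality condition, $S$ is the solution set of $VI(F,K)$. In this section accuracy is measured by
$$r(v)=\|v-P_K(v-F(v)/L)\|,$$
which is a $3$-Lipschitz function on $K$.

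**Lemma 7.** *Let $K$ have nonempty interior, and let $F$ be pseudomonotone and $L$-Lipschitz on $K$. Let $x\in\mathbb E$ and $R>0$, and suppose that $\|F\|\ge8LR$ on $K\cap B(x,R)$. For any $\lambda>0$ put $T(y)=\lambda F(y)+y-x$. Then, for $y,y'\in K\cap B(x,R)$,*
$$\langle T(y),y'-y\rangle\ge0\quad\Longrightarrow\quad\langle T(y'),y'-y\rangle\ge\tfrac12\|y'-y\|^2.$$

**Proof.** Put $d=y'-y$, $z_t=y+td$ and $\phi(t)=\langle F(z_t),d\rangle$. The function $\phi$ is Lipschitz. We first show that, for any segment in $K$ on which $F$ does not vanish,
$$\phi(t_2)-\phi(t_1)\ge-2L\|d\|\int_{t_1}^{t_2}\frac{|\phi(t)|}{\|F(z_t)\|}\,dt,\qquad 0\le t_1\le t_2\le1.\tag{12}$$

Suppose first that the segment lies in the interior of $K$, and fix $z=z_t$. Split $d=d_0+d_1$, with $d_0$ orthogonal to $F(z)$ and $d_1$ parallel to it. Then $\|d_1\|=|\phi(t)|/\|F(z)\|$. For small $h>0$ we have $z+hd_0\in K$, and pseudomonotonicity gives $\langle F(z+hd_0),d_0\rangle\ge0$. Therefore
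$$\begin{aligned}\phi(t+h)-\phi(t)={}&\langle F(z+hd)-F(z),d_1\rangle+\langle F(z+hd)-F(z+hd_0),d_0\rangle\\&+\langle F(z+hd_0),d_0\rangle\\ \ge{}&-2Lh\|d\|\,\|d_1\|.\end{aligned}$$
Dividing by $h$, letting $h\downarrow0$ and integrating proves (12). For a general segment, move both endpoints slightly toward an interior point of $K$ and pass to the limit in (12).

Under the hypothesis of the lemma, (12) gives $\phi'\ge-\|d\|\,|\phi|/(4R)$ almost everywhere. Put
$$\psi(t)=\langle T(z_t),d\rangle=\lambda\phi(t)+\langle z_t-x,d\rangle.$$
We have $\lambda|\phi|\le|\psi|+R\|d\|$ and $\|d\|\le2R$. Hence, almost everywhere,
$$\psi'\ge\|d\|^2-\frac{\|d\|}{4R}\big(|\psi|+R\|d\|\big)\ge\frac34\|d\|^2-\frac12|\psi|.$$
On any interval where $\psi<0$, the function $e^{-t/2}\psi$ is nondecreasing. Since $\psi(0)\ge0$, it follows that $\psi\ge0$ on $[0,1]$. Thus $(e^{t/2}\psi)'\ge\frac34e^{t/2}\|d\|^2$, and
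$$\psi(1)\ge\tfrac32(1-e^{-1/2})\|d\|^2\ge\tfrac12\|d\|^2.\qquad\square$$

The next procedure approximates the midpoint between $x$ and the solution of the regularized problem.

**Procedure** $\operatorname{Mid}(x,v,\lambda,\delta)$

*Input:* $v\in K$ with $R:=\|F(v)\|/(10L)>0$, a point $x\in B(v,R/2)$, and numbers $\lambda\ge1/L$ and $\delta>0$.

*Iteration:* Put $Z=65\kappa\lambda LR$, $N=\lceil4Z^2/\delta^2\rceil$ and $y_0=x$. For $t=0,\dots,N-1$, call the oracle at $y_t$ and put $\ell_t=\|y_t-\pi(y_t)\|$. Let $n_t$ be the outer unit normal of $C(y_t)$ if $y_t\notin C(y_t)$, and let $n_t=0$ otherwise. Compute
$$v_t=\frac{R\,\pi(y_t)+2\ell_tv}{R+2\ell_t},\qquad \zeta_t=\lambda\big(F(v_t)+52\kappa LR\,n_t\big)+y_t-x,$$
$$y_{t+1}=P_{B(x,R)}\Big(y_t-\frac2{t+2}\,\zeta_t\Big).$$

*Output:* $x^+=(x+y_N)/2$ if $\|y_N-x\|\ge2\delta$, and $x^+=x$ otherwise.

**Lemma 8.** *Let Assumption 2 hold, and put $T(y)=\lambda F(y)+y-x$. Then Lemma 7 applies on $K\cap B(x,R)$, and $VI(T,K\cap B(x,R))$ has a unique solution $y^*$. Moreover, for all $p\in S$,*
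$$\big\|x^+-\tfrac12(x+y^*)\big\|\le2\delta,\qquad \|x^+-p\|^2\le\|x-p\|^2-\tfrac12\|x^+-x\|^2.\tag{13}$$

**Proof.** Every point of $K\cap B(x,R)$ is within $3R/2$ of $v$, so $8LR\le\|F\|\le12LR$ on this set. Lemmas 7 and 4 give existence and uniqueness of $y^*$.

The point $v_t$ lies in $K$, and
$$\|v_t-x\|\le\frac{R(R+\ell_t)+\ell_tR}{R+2\ell_t}=R,\qquad \|v_t-y_t\|\le\frac{R\ell_t+3R\ell_t}{R+2\ell_t}\le4\ell_t.$$
Let $q\in K$. By (1),
$$\langle n_t,y_t-q\rangle\ge\operatorname{dist}(y_t,C(y_t))\ge\frac{\|v_t-y_t\|}{4\kappa}.$$
Since $\|F(v_t)\|\le12LR$ and $\lambda L\ge1$, it follows that
$$\lambda\langle F(v_t)+52\kappa LR\,n_t,\,y_t-q\rangle\ge\lambda\langle F(v_t),v_t-q\rangle+R\|v_t-y_t\|.$$
The function $\frac12\|\cdot-x\|^2$ is $R$-Lipschitz on $B(x,R)$. Using the identity
$$\langle y-x,y-q\rangle-\tfrac12\|y-q\|^2=\tfrac12\|y-x\|^2-\tfrac12\|q-x\|^2$$
at $y=y_t$ and at $y=v_t$, we obtain
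$$\begin{aligned}\langle\zeta_t,y_t-q\rangle-\tfrac12\|y_t-q\|^2&\ge\lambda\langle F(v_t),v_t-q\rangle+\tfrac12\|v_t-x\|^2-\tfrac12\|q-x\|^2\\&=\langle T(v_t),v_t-q\rangle-\tfrac12\|v_t-q\|^2.\end{aligned}\tag{14}$$
For $q=y^*$ the right side is nonnegative by Lemma 7. For $q=p$ it is at least $-\frac12\|p-x\|^2$, because $\langle F(v_t),v_t-p\rangle\ge0$.

Put $U(y)=\max\{0,\|y-p\|^2-\|x-p\|^2\}$. Projection onto $B(x,R)$ does not increase the distance to $y^*$. It does not increase $U$ either, since it moves points toward $x$, and $U$ is convex with $U(x)=0$. Also $\|\zeta_t\|\le Z$. By (14), each of the sequences $A_t=\|y_t-y^*\|^2$ and $A_t=U(y_t)$ therefore satisfies
$$A_{t+1}\le\Big(1-\frac2{t+2}\Big)A_t+\frac{4Z^2}{(t+2)^2}.$$
Induction gives $A_t\le4Z^2/(t+2)$ for $t\ge1$. Hence $\|y_N-y^*\|\le\delta$ and $U(y_N)\le\delta^2$.

If $\|y_N-x\|<2\delta$, then $x^+=x$ and $\|x-y^*\|\le3\delta$, so (13) holds. Otherwise the first inequality in (13) is immediate, and $\|x^+-x\|\ge\delta$. The parallelogram law then gives
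$$\|x^+-p\|^2\le\|x-p\|^2+\tfrac12\delta^2-\|x^+-x\|^2,$$
which proves the second. □

In the following algorithm, to *clean* $x$ means to replace $x$ by $P_{C(x)}(x)$ for as long as $\|x-\pi(x)\|>\varepsilon$.

**Algorithm 2**

*Initialization:* Choose $x=x^{\rm in}\in\mathbb E$ and $\varepsilon>0$.

*Step 1:* Clean $x$. Put $v=\pi(x)$ and $R=\|F(v)\|/(10L)$. If $R\le4\varepsilon$, return $(x,v)$.

*Step 2:* Put $J=\lceil\log_2(R/\varepsilon)\rceil$, $x_0=x$ and
$$\lambda_j=\frac{2^{J-j}}L,\qquad \delta_j=\frac{2^{-j}R}{64J}\qquad(0\le j\le J).$$
Compute $x_1=\operatorname{Mid}(x_0,v,\lambda_0,\delta_0)$. If $\|x_1-x_0\|>R/32$, put $x=x_1$ and go to Step 1.

*Step 3:* Compute $x_{j+1}=\operatorname{Mid}(x_j,v,\lambda_j,\delta_j)$ for $j=1,\dots,J-1$. Put $x=x_J$, clean $x$, and return $(x,\pi(x))$.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) Algorithm 2 returns a pair $(x^{\rm out},v^{\rm out})$ with $v^{\rm out}\in K$ and*
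$$r(v^{\rm out})\le40\varepsilon,\qquad\|x^{\rm out}-v^{\rm out}\|\le\varepsilon,\qquad\|x^{\rm out}-p\|\le\|x^{\rm in}-p\|\quad(p\in S).$$
*If $D\ge\max\{\varepsilon,\|x^{\rm in}-p\|+\|F(p)\|/L\}$ for some $p\in S$, the number of oracle calls and evaluations of $F$ is at most an absolute constant times*
$$\kappa^2\,\frac{D^2}{\varepsilon^2}\,\log_2^3\frac{2D}{\varepsilon}.\tag{15}$$

*(ii) Assume also (A3). Starting from any $x^0$, let $(x^k,v^k)$ be the output for the input $x^{k-1}$ and $\varepsilon=2^{-k}$. Then $\{x^k\}$ and $\{v^k\}$ converge weakly to the same point of $S$. The first $k$ runs cost $O(4^kk^3)$ calls and evaluations in total.*

**Proof.** *The halving stages.* Suppose Step 3 is reached. Put $T_j(y)=\lambda_jF(y)+y-x_j$. Let $y_j^*$ solve $VI(T_j,K\cap B(x_j,R))$, and put $\rho_j=\|x_j-y_j^*\|$. We prove by induction that, for $0\le j\le J$,
$$\|x_j-x_0\|\le(1-2^{-j})\frac R4,\qquad 2^j\rho_j\le\frac R8+\frac{jR}{16J}.\tag{16}$$
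The first bound and $\|x_0-v\|\le\varepsilon<R/4$ give $x_j\in B(v,R/2)$. Thus Lemma 8 applies at $x_j$, and $y_j^*$ is defined. The second bound gives $\rho_j<R$. The ball constraint is then inactive, so $y_j^*$ solves $VI(T_j,K)$.

For $j=0$, (13) gives $\rho_0/2\le\|x_1-x_0\|+2\delta_0\le R/16$, as required.

Assume (16) for some $j<J$, and put $x'=(x_j+y_j^*)/2$. By (13), $\|x_{j+1}-x'\|\le2\delta_j$. Hence
$$\max\{\|x_{j+1}-x_j\|,\|x_{j+1}-y_j^*\|\}\le\frac{\rho_j}2+2\delta_j\le2^{-j}\frac R8.$$
This proves the first bound for $j+1$ and shows that $y_j^*\in B(x_{j+1},R)$.

Put $d=y_j^*-y_{j+1}^*$. We have
$$T_{j+1}(y_j^*)=\tfrac12T_j(y_j^*)+x'-x_{j+1},\qquad\langle T_j(y_j^*),d\rangle\le0.$$
Lemma 7 for $T_{j+1}$ now gives
$$\tfrac12\|d\|^2\le\langle T_{j+1}(y_j^*),d\rangle\le\langle x'-x_{j+1},d\rangle.$$
Consequently,
$$\|(x'-y_j^*)-(x_{j+1}-y_{j+1}^*)\|=\|x'-x_{j+1}-d\|\le\|x'-x_{j+1}\|\le2\delta_j.$$
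Thus $\rho_{j+1}\le\rho_j/2+2\delta_j$, which completes the induction.

*Accuracy.* If the algorithm returns in Step 1, then $r(v)\le\|F(v)\|/L\le40\varepsilon$. Suppose it returns in Step 3, and put $y=y_J^*$. By (16), $\|x_J-y\|\le2^{-J}R\le\varepsilon$. Since $\lambda_J=1/L$, we have $y=P_K(x_J-F(y)/L)$, and so $r(y)\le\varepsilon$. Cleaning does not increase the distance to $y\in K$. Hence $\|v^{\rm out}-y\|\le2\varepsilon$ and $r(v^{\rm out})\le7\varepsilon$.

*Cost.* By (13) and the projection inequality, no cleaning step and no call of Mid increases the distance to a point $p\in S$. Each cleaning step decreases $\|x-p\|^2$ by more than $\varepsilon^2/\kappa^2$. There are therefore at most $\kappa^2D^2/\varepsilon^2$ cleaning steps.

In Step 1, $R\le(D+\varepsilon)/10\le D$. Hence $J\le\bar J:=\log_2(2D/\varepsilon)$. Since $2^J\le2R/\varepsilon$, each call of Mid takes
$$\lceil(8320\,\kappa J2^J)^2\rceil=O(\kappa^2\bar J^2R^2/\varepsilon^2)$$
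iterations. A call followed by a return to Step 1 decreases $\|x-p\|^2$ by at least $R^2/2048$. The values of $R^2$ over all such calls thus sum to at most $2048D^2$, and these calls cost $O(\kappa^2\bar J^2D^2/\varepsilon^2)$ together. There are at most $\bar J$ other calls of Mid. This proves termination and (15).

*Weak convergence.* By (i), $\|x^k-p\|$ is nonincreasing for each $p\in S$. Also $x^k-v^k\to0$ and $r(v^k)\to0$. By (2), for every $q\in K$,
$$\liminf_k f(v^k,q)\ge\liminf_k\langle F(v^k),q-v^k\rangle\ge0.$$
Now (A3) and Lemma 3 give weak convergence. One value of $D$ serves for all runs, and summing (15) gives the total cost. □

## 5. Application to Variational Inequality Problems

Let $K=\{c\le0\}$ and $s$ be as in Lemma 1. Let $F:K\to\mathbb E$ be pseudomonotone and $L$-Lipschitz, and suppose that $VI(F,K)$ has a solution.

Extend $F$ to $\mathbb E$ as $F\circ P_K$, and put $f(u,v)=\langle F(u),v-u\rangle$. Then (A1), (A4) and (B3) hold, and (A2) holds with $L_1=L_2=L/2$. When $v_0\in K$, neither algorithm evaluates $F$ outside $K$. Theorems 1 and 2 and inequality (2) give the following results.

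**Corollary 1.** *Assume (A3). Let $v_0\in K$ and $\sum\eta_n<\infty$, let $\{\vartheta_n\}$ be as in Theorem 1, and let*
$$0<\lambda L<\frac{1-4\vartheta-\vartheta^2}{2+(1-\vartheta)^2}.$$
*Then Algorithm 1 converges weakly to a solution of $VI(F,K)$. Its programs are the explicit projections*
$$y=P_Q(w_n-\lambda F(v_{n-1})),\qquad u_{n+1}=P_{H_n}(w_n-\lambda F(v_n))$$
*onto at most two half-spaces.*

**Corollary 2.** *Suppose that $c$ is $M$-Lipschitz and $K\subset B(s,D_0)$. Then Algorithm 2 with $\kappa=MD_0/|c(s)|$ finds $v\in K$ such that*
$$r(v)\le40\varepsilon,\qquad\sup_{q\in K}\langle F(v),v-q\rangle\le40\big(\|F(s)\|+3LD_0\big)\varepsilon.$$
*As $\varepsilon\to0$, it uses $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ values of $F$ and values and subgradients of $c$. It projects only onto balls and half-spaces.*

## 6. Worst-Case Examples

A *query to $c$* returns the value and one subgradient at a point chosen by the method. One call of the oracle in Lemma 1 costs one query.

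### 6.1. Both Exponents Are Optimal

Let $\mathbb E=\ell_2\times\ell_2\times\mathbb R$, with points $(z,x,h)$. For orthonormal vectors $e_1,\dots,e_N\in\ell_2$, put
$$c(z,x,h)=\max\Big\{\|z\|-1,\ \|x\|-1,\ h-2,\ \max_{i\le N}\langle e_i,x\rangle-h\Big\}.\tag{17}$$
This function is $\sqrt2$-Lipschitz, and $c(s)=-1$ at $s=(0,0,1)$. The set $K=\{c\le0\}$ lies in $B(s,\sqrt6)$. Lemma 1 therefore gives a $4$-oracle for every $N$.

Benyamini and Sternfeld [29] proved that the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the unit ball. Compose such a retraction with the projection $P$ onto the unit ball of $\ell_2$. This gives an $L_0$-Lipschitz map $\Psi:\ell_2\to\ell_2$ with $\|\Psi\|\equiv1$ and $\Psi(z)=z/\|z\|$ for $\|z\|\ge1$. In particular, $\langle\Psi(z),z\rangle\ge-1$ for all $z$.

**Theorem 3.** *Let $k,m\ge1$. Consider a deterministic method that makes at most $k$ queries to $c$ and at most $m$ evaluations of $F$, and then outputs a point $v$. For each of the following statements there is an instance, with $c$ of the form (17), on which either $v\notin K$ or the stated bound holds for all $\lambda\in(0,1]$.*

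*(a) $F\equiv(0,0,1)$, and $r_\lambda(v)\ge\lambda k^{-1/2}/12$.*

*(b) $F$ is $(L_0+2)$-Lipschitz, the solution is unique, (M) and (A2)–(A4) hold, and $r_\lambda(v)\ge\lambda k^{-1/4}/6$.*

**Proof.** Put $N=4k$. At the $i$-th query to $c$, choose a unit vector $e_i$ orthogonal to the earlier $e_j$ and to the $x$-components of all points submitted so far to $c$ or $F$, including the present one. Answer according to (17), using only $e_1,\dots,e_i$. After the output, choose the remaining $e_i$ in the same way, orthogonal also to the $x$-component of $v$.

At the $i$-th query we have $\langle e_j,x\rangle=0$ for all $j\ge i$, so all answers are valid for the final $c$. Put
$$\bar e=N^{-1/2}\sum_{i\le N}e_i,\qquad p=(0,-\bar e,-N^{-1/2})\in K.$$
On $K$,
$$h+N^{-1/2}\ge N^{-1/2}\big(1+\langle\bar e,x\rangle\big)\ge0.\tag{18}$$

(a) If $v=(z,x,h)\in K$, then $h\ge\langle e_N,x\rangle=0$. Thus $\langle F(v),v-p\rangle\ge N^{-1/2}$. The diameter of $K$ is less than $5$, so (2) gives $N^{-1/2}\le6r_\lambda(v)/\lambda$.

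(b) Put $\alpha=N^{-1/4}/2$. Answer each evaluation of $F$ at $(z,x,h)$ by
$$(G(z),0,1),\qquad G(z)=\alpha\Psi(z/\alpha)+z/2.$$
Let $V$ be the finite-dimensional span of the vectors $z$ and $\Psi(z/\alpha)$, taken over all submitted points and the output. Define
$$\chi(x)=\min\{1,\,2+2\langle\bar e,Px\rangle\},\qquad F(z,x,h)=\Big(\alpha\chi(x)P_V\Psi(P_Vz/\alpha)+\frac z2,\ 0,\ 1\Big).$$
At each submitted point and at the output, $x$ is orthogonal to all but at most $k$ of the $e_i$. Hence $\langle\bar e,Px\rangle\ge-\sqrt{k/N}=-1/2$ and $\chi(x)=1$. So $F=(G(z),0,1)$ at all these points, in agreement with the answers.

The Lipschitz constant of $F$ is at most $L_0+2\alpha+\frac12\le L_0+2$, which gives (A2). Condition (A4) is clear. On $K$, the term containing $\Psi$ maps weakly convergent sequences to norm convergent ones. The function $z\mapsto\langle z/2,z'-z\rangle$ is concave and continuous. Thus (A3) holds.

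The set $K$ is the product of the unit ball in $z$ and a set in $(x,h)$. A solution must therefore minimize $h$, which by (18) forces $(x,h)=(-\bar e,-N^{-1/2})$. There $\chi=0$, so $z=0$. Hence $p$ is the unique solution. For $y=(z,x,h)\in K$, inequality (18) gives
$$\langle F(y),y-p\rangle\ge-\alpha^2\chi(x)+\tfrac12N^{-1/2}\chi(x)\ge0.$$
This is (M).

Finally, let the output $v=(z,x,h)$ lie in $K$. If $\|z\|\le\alpha$, then $\|G(z)\|\ge\alpha/2$ and $\|z-\lambda G(z)\|\le2\alpha\le1$. If $\|z\|>\alpha$, then $G(z)=(\alpha+\|z\|/2)z/\|z\|$. Again $\|G(z)\|\ge\alpha/2$ and $\|z-\lambda G(z)\|\le1$. In both cases the first component of $v-P_K(v-\lambda F(v))$ is $\lambda G(z)$. Thus
$$r_\lambda(v)\ge\lambda\alpha/2\ge\lambda k^{-1/4}/6.\qquad\square$$

Part (a) shows that the dependence on $\varepsilon$ in Theorem 2 is optimal up to the logarithm. Part (b) shows that the order $\varepsilon^{-4}$ in Theorem 1(ii) is optimal under (M), however large the budget $m$ is.

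### 6.2. A Constraint Qualification Cannot Be Omitted

**Proposition 1.** *Let $F\equiv(0,1,0)$ on $\mathbb R^3$. For every deterministic method that accesses $K$ only through queries to $c$, there is a $1$-Lipschitz convex $c$ such that $K=\{c\le0\}$ is nonempty and compact and the iterates do not converge to a solution of $VI(F,K)$.*

**Proof.** Write points as $(x,h,z)$, so that the solutions are the minimizers of $h$ over $K$. We build a list of affine constraints with gradients of norm at most one, and let $c$ be their supremum. Initially the list describes $[0,1]^3$. Each query is answered by the current maximum and the gradient of the first function attaining it.

We keep the maximum positive at all past query points. Any new constraint can then be multiplied by a small positive number so that it changes no earlier answer. To maintain this property, before answering a query we add two constraints. They shrink the range of $z$ to a nondegenerate closed subinterval that excludes the $z$-coordinate of the query.

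The construction runs in phases $j=1,2,\dots$. Let $t_j=0$ for odd $j$ and $t_j=1$ for even $j$. At the start of phase $j$, add the affine constraint that on $0\le x\le1$ reads
$$h\ge1-2^{1-j}+2^{-j}|x-t_j|.$$
It implies the constraints of all earlier phases, so the current minimizers of $h$ have $x=t_j$. End the phase when the method produces an iterate with $|x-t_j|<1/3$.

If some phase never ends, the iterates do not converge to a solution. If all phases end, their $x$-coordinates oscillate. In either case $K$ is compact and contains $(0,1,z^*)$, where $z^*$ lies in all the nested intervals. □

## 7. Conclusions

Given a cut oracle, the weak convergence theorem of [8] holds with every program posed over at most two half-spaces. When the diagonal gradient is Lipschitz, $K$ has interior points and $L$ and $\kappa$ are known, $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ cuts suffice. This is nearly optimal for deterministic methods in infinite dimension. Under the Minty condition alone the optimal order is $\varepsilon^{-4}$, so pseudomonotone problems are strictly easier in this model.

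The results are theoretical, and the constants in Algorithm 2 are large. We do not know whether the logarithm in (15) can be removed, or whether the exponent $2$ can be reached for all nonsmooth bifunctions covered by Theorem 1(ii) under (A1).
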